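# Teaching a Forgetful Learner without Seeing the Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does a teacher gain from seeing a forgetful learner's answers? Flashcard schedulers choose each card in light of earlier answers, yet we know of no worst-case comparison between such teachers and schedules fixed in advance. We make this comparison for the teaching problem of Hunziker et al., with $T$ time steps and independent concepts that follow the half-life regression (HLR) memory model. The parameters may be arbitrary reals, provided that each concept starts with a half-life of at least half a step. We show that the largest possible advantage of the best adaptive teacher over the best fixed schedule is $\Theta(\log^2 T)$. It drops to a constant if answers never shorten a half-life. Our schedules are computable in polynomial time, so they also give approximation guarantees for the adaptive teaching problem itself. In contrast, the adaptive greedy teacher can lose a factor $\Omega(T)$, and for half-life rules other than HLR the answers can be worth a factor $\Omega(\sqrt T)$.

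## 1 Introduction

A flashcard has two functions. It strengthens the learner's memory, and it tells the teacher whether the learner still knew the answer. A recorded language course uses only the first function, while a Leitner box or a vocabulary app uses both. Experiments have compared the two kinds of teaching for decades [1, 14, 17].

Hunziker et al. [10] turned the teaching of many concepts under a time budget into a stochastic optimization problem, and proposed an adaptive greedy teacher. Their general guarantee depends on two instance-specific quantities. For the HLR model [22], they obtain efficiently computable or explicit bounds when correct and wrong answers have the same effect on memory. In that case the answers carry no useful information. The case in which adaptivity can matter is therefore the one in which little is known.

This leads to our question: *if the teacher knows the memory model but never sees an answer, how much of the optimal adaptive performance can still be achieved?*

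### 1.1 Overview of our approach

In §2 we define the adaptivity gap and give a learner for which it is $\Omega(\log^2T)$. For this learner, a few early answers reveal which cards are worth finishing. In §3 we present a polynomial-time algorithm whose fixed schedule matches this bound for every learner in our model. The algorithm chooses a simple review plan for each concept by solving a knapsack problem.

The difficult case is a concept whose half-life grows after a correct answer and shrinks after a wrong one. Its memory is unstable, since each success makes the next one more likely. We prove that the fate of such a concept is settled after a certain number of reviews. We then prove that watching the answers can save at most a factor $O(\log^2T)$ of that number. All proofs are in the appendices.

## 2 The Teaching Model

We use the model of [10] with independent HLR concepts.

### 2.1 Problem setup

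There are $n$ concepts and $T\ge2$ time steps. In each step the teacher presents one concept, the learner answers correctly or wrongly, and the correct answer is displayed. A *policy* may choose each concept using all earlier answers. A *fixed schedule* is a sequence $\sigma\in[n]^T$ chosen in advance. Both kinds of teacher know the learner's parameters.

### 2.2 Learner's memory model

Concept $i$ has parameters $\theta_i=(a_i,b_i,c_i)\in\mathbb R^3$. Suppose it was last presented at time $\ell_i$ and has received $n_+^i$ correct and $n_-^i$ wrong answers. Its recall probability at time $\tau>\ell_i$ is

$$g_i(\tau)=2^{-(\tau-\ell_i)/h_i},\qquad h_i=2^{a_in_+^i+b_in_-^i+c_i}.\tag{1}$$

Given the history, a presentation at time $\tau$ is answered correctly with probability $g_i(\tau)$. As in [10], a concept that has not been presented has recall probability zero. The first answer is therefore wrong, and it leaves the half-life $2^{b_i+c_i}$. Throughout, we assume

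$$b_i+c_i\ge-1\quad\text{for all }i.\tag{2}$$

In words, one step after first seeing a card, the learner recalls it with probability at least $1/4$. Every parameter setting used in the experiments and examples of [10] satisfies (2). So does the Leitner rule $(1,-1,0)$ of [22].

### 2.3 The teaching objective and the adaptivity gap

The *area* of concept $i$ is $\sum_{\tau=1}^Tg_i(\tau+1)$, where the term for $\tau$ uses the history up to time $\tau$. The utility $F(\pi)$ of a policy is its expected total area divided by $nT$. Let $\pi^*$ be an optimal policy.

**Definition 1 (Adaptivity gap).** The adaptivity gap of an instance is $F(\pi^*)/\max_\sigma F(\sigma)$, where $\sigma$ ranges over fixed schedules.

Randomizing a fixed schedule does not increase the maximum. The gap can be large even for identical concepts that follow a mild version of the Leitner rule.

**Theorem 1.** *Let $T$ be sufficiently large and $24/\log_2T\le\epsilon\le1/4$. For $n=T$ concepts with parameters $(\epsilon,-\epsilon,\epsilon-1)$, the adaptivity gap is*
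$$\Omega\big(\min\{2^{1/(4\epsilon)},\ \epsilon^{-1}\log T\}\big).$$
*For $\epsilon=24/\log_2T$, this is $\Omega(\log^2T)$.*

## 3 Teaching Algorithm and Analysis

The *gap* after a presentation is the time until the next presentation of the same concept, or until $T+1$ if there is none.

**Definition 2 (Plan).** A plan $P=(k;d_1,\dots,d_m)$ asks for a *burst* of $k\ge1$ presentations in consecutive steps, followed by $m-1\ge0$ further presentations. The $m$ gaps that follow the burst must be at least the positive integers $d_1,\dots,d_m$. The *cost* of $P$ is $\kappa(P)=k+m-1$. The plan is *feasible* if $\kappa(P)\le T/4$ and $\sum_jd_j\le T/2$. Its *value* $v(P)$ is the least expected area obtainable by an adversary who sees the answers and chooses the $j$th gap from $\{d_j,\dots,T\}$.

The value can be computed by backward induction over the numbers of correct and wrong answers.

For a concept with parameters $(a,b,c)$, let $r_j=2^{b(j+1)+c}/\ln2$. Its *menu* consists of all feasible plans that have one of the following beginnings and end with one or more equal gaps:

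1. a burst of any length;
2. a single presentation and the gaps $\lceil\gamma(J-j)r_j\rceil$ for $0\le j<J$, where $\gamma=\min\{1,b\ln2\}$ (only if $b>0$);
3. a single presentation and the gaps $\lceil2r_j\ln T\rceil$ for $0\le j<J$.

Here $J\ge0$ is arbitrary. Each menu has $O(T^3)$ plans.

> **Algorithm 1: Non-adaptive Teaching Algorithm**
>
> 1. By dynamic programming, select at most one plan from each menu, with total cost at most $T/2$ and maximum total value.
> 2. If every concept has a plan, discard a plan of least value. Designate a concept without a plan as the *filler*.
> 3. Present the selected bursts one after another.
> 4. In each remaining step, present any concept whose plan is unfinished and whose required gap has elapsed. If there is none, present the filler.

### 3.1 Theoretical guarantees

Define

$$\Gamma(a,b)=\begin{cases}1&\text{if }a\ge0\text{ and }b\ge0,\\ \min\{e^{5/a},\ (1+1/a)\ln T,\ \ln^2T\}&\text{if }a>0>b,\\ \ln T&\text{otherwise.}\end{cases}$$

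**Theorem 2.** *For every instance satisfying (2), Algorithm 1 uses $\mathrm{poly}(n,T)$ arithmetic operations, including exponentials. It returns a fixed schedule $\sigma$ with*
$$F(\pi^*)\le O\big(\max_i\Gamma(a_i,b_i)\big)\cdot F(\sigma).$$
*The implied constant is absolute.*

Theorems 1 and 2 together answer our question.

**Corollary 3.** *Among instances with horizon $T$ that satisfy (2):*

1. *The worst-case adaptivity gap is $\Theta(\log^2T)$.*
2. *If all $a_i,b_i\ge0$, or if all $a_i\ge1$, the gap is $O(1)$.*
3. *For $0<\epsilon\le1/(8\log_2\ln T)$, the worst-case gap over instances with all $a_i\ge\epsilon$ is $\Theta(\log T\cdot\min\{1/\epsilon,\log T\})$.*

For the lower bound in part 3, apply Theorem 1 with $\max\{\epsilon,24/\log_2T\}$. Part 2 covers the parameters used in the simulations and user studies of [10].

The two logarithms have different origins. Consider a concept with $a>0>b$. Raising its half-life from $1$ to $T$ takes about $(\log T)/a$ reviews, and a fixed schedule has to commit to all of them. An adaptive teacher may abandon the concept early. We show that, unless success has probability at most $T^{-3}$, it must still spend $\Omega(1/(a\log T))$ reviews in expectation to keep a constant fraction of the chance of success. The ratio of these two quantities is $\log^2T$.

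### 3.2 Comparison with the greedy teacher and with other memory models

The greedy teacher of [10] presents the concept that would add the most expected area if no further cards followed. It has no guarantee like Theorem 2.

**Theorem 4.** *There are instances satisfying (2), with all $a_i=b_i\ge0$, on which the utility of Algorithm 1 exceeds that of the greedy teacher by a factor $\Omega(T)$.*

The polylogarithmic bound also depends on the form of $h_i$ in (1). Independence, monotonicity and exponential forgetting do not suffice.

**Theorem 5.** *There is a half-life rule $h(n_+,n_-)\ge1$, nondecreasing in $n_+$ and nonincreasing in $n_-$, for which $T$ independent identical concepts have adaptivity gap $\Omega(\sqrt T)$.*

## 4 Related Work

**Scheduling for forgetful learners.** The closest work is [10], from which we take the model and the objective. Its explicit HLR guarantee concerns identical concepts with $a=b\ge\log T$. To our knowledge, no published work gives a worst-case approximation ratio for heterogeneous, response-dependent HLR concepts, even for an adaptive algorithm. Novikoff et al. [19] study deterministic spacing constraints. Reddy et al. [21] optimize a heuristic approximation of a queueing model. Tabibian et al. [23] and Upadhyay et al. [24] use memory models with $a\ge0\ge b$ and derive optimal adaptive controls for losses that penalize reviewing, in place of a shared hard budget.

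**Response-sensitive instruction.** Karush and Dear [11] studied optimal adaptive presentation for a two-state learner. Experimental comparisons of adaptive and fixed teaching include [1, 14, 17]. Nioche et al. [18] use the answers to estimate unknown parameters. That is a separate use of feedback, which our model excludes.

**Adaptivity gaps and bandits.** The adaptivity gap was introduced by Dean, Goemans and Vondrák [4] for stochastic knapsack; see [2] for a problem where it is unbounded. From [4, 7] we borrow the idea of charging each item its expected use of the budget. A non-adaptive knapsack policy still learns when an item is finished, whereas our schedules observe nothing. Approximation algorithms for restless and recharging bandits [8, 12] concern long-run averages and different dynamics. The adaptive teacher of Theorem 1 is a restart strategy in the spirit of [15].

**Reinforced processes.** Consecutive reviews of one concept resemble a strongly reinforced urn [20]. Lemma 9 was suggested by Rubin's exponential embedding of such urns [3], although our proof is a direct induction. We also use random-walk duality [5] and Graham's list-scheduling argument [6].

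## 5 Conclusions

For a known HLR learner, seeing the answers is worth a factor $\Theta(\log^2T)$ in the worst case, and a constant factor when answers never weaken memory. These results describe orders of growth. Our constants are large, and Theorem 1 applies only to very long horizons, so they do not predict the outcome of a short user study. We have not treated initial half-lives that tend to zero. The best constant in Corollary 3(2) also remains open.

## A List of Appendices

- Appendix B sets up notation and basic estimates.
- Appendix C proves Theorem 1.
- Appendix D proves Theorem 2.
- Appendix E proves Theorems 4 and 5.

## B Notations and Definitions

Write $L=\ln T$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Every schedule has total area between $1/4$ and $T^2$, so we may assume that $T$ exceeds any given absolute constant.

Fix a concept and a policy. Put
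$$\alpha=a\ln2,\qquad\beta=-b\ln2,\qquad H=2^{b+c}/\ln2.$$
By (2), $1/H\le\ln4<2$. In this notation, $r_j=He^{-\beta j}$.

Number the presentations of the concept $0,1,\dots,N-1$. Let $s_j$ and $f_j$ count the correct and wrong answers at presentations $1,\dots,j$. After presentation $j$, the recall probability at delay $d$ is $e^{-d/\lambda_j}$, where
$$\lambda_j=He^{\alpha s_j-\beta f_j}$$
is the *lifetime*. If $D_j$ is the gap after presentation $j$, the concept's area is $\sum_{j<N}\phi(\lambda_j,D_j)\le T$, where

$$\phi(\lambda,d)=\sum_{t=1}^de^{-t/\lambda}=\frac{1-e^{-d/\lambda}}{e^{1/\lambda}-1}.$$

Hence

$$\phi(\lambda,d)\le\lambda(1-e^{-d/\lambda})\le\lambda,\qquad\text{and}\qquad\phi(\lambda,d)\gtrsim\min\{\lambda,d\}\ \text{ if }\lambda\ge1/20.\tag{3}$$

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Declare presentation $j\ge1$ correct when $U_j\le e^{-D_{j-1}/\lambda_{j-1}}$. Let $\mathcal F_j$ be generated by $U_1,\dots,U_j$ and all randomness of the other concepts and the teacher. The event $\{N>j\}$ is in $\mathcal F_j$, and on it $\lambda_j$ and $D_j$ are $\mathcal F_j$-measurable. In particular, $\{N\ge1\}$ is independent of the $U_j$.

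**Lemma 6.** *Let $\xi$ be a stopping time and $\Lambda$ a deterministic nonnegative function with $\lambda_j\le\Lambda(f_j)$ for all $j<\min\{N,\xi\}$. The expected area following these presentations is at most $\sum_{f\ge0}\Lambda(f)$.*

*Proof.* Let $I_j$ indicate that $U_{j+1}>e^{-D_j/\lambda_j}$. By (3), $\phi(\lambda_j,D_j)\le\mathbb E[\lambda_jI_j\mid\mathcal F_j]$. So the expected area is at most $\mathbb E\sum_{j<\min\{N,\xi\}}\Lambda(f_j)I_j$. The indices $j<N$ with $I_j=1$ have distinct values of $f_j$. ∎

**The massed chain.** Suppose $\alpha,\beta>0$, and let $q(x)=\exp(-e^{-x}/H)$. Define $X_0=0$ and
$$X_j=\begin{cases}X_{j-1}+\alpha&\text{if }U_j\le q(X_{j-1}),\\X_{j-1}-\beta&\text{otherwise.}\end{cases}$$
This chain describes a burst that never ends. Let $S_j$ count its successes, that is, its upward steps, up to step $j$.

Since $q$ is increasing, a copy of the chain that starts higher stays at least as high. Moreover, under every policy,

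$$s_j\le S_j\quad\text{and}\quad\lambda_j\le He^{X_j}\qquad(j<N).\tag{4}$$

Indeed, when $s_j=S_j$ the lifetimes agree. Since $D_j\ge1$, a correct answer then implies a success of the chain.

## C Proof of Theorem 1

Let $Y_j=X_j/\alpha$, which plays the role of the box number in the Leitner system [13]. This is a nearest-neighbor walk. At height $m$ it steps up with probability $q_m=2^{-2^{1-\epsilon m}}$. Put
$$m_1=\lfloor1/(4\epsilon)\rfloor,\qquad m_2=\lceil2/\epsilon\rceil,\qquad m_3=\lceil\epsilon^{-1}\log_2T\rceil.$$
The probability $q_m$ increases with $m$. It equals $1/4$ at $m=0$, is at most $1/3$ for $m\le m_1$, crosses $1/2$ at $m=1/\epsilon$, and is at least $2/3$ for $m\ge m_2$.

Let $u$ be the probability that $Y$ ever reaches $m_2$. By gambler's ruin, $Y$ reaches $m_1$ with probability at most $2^{-m_1}$. Thus
$$T^{-1/4}\le4^{-m_2}\le u\le2^{-m_1}.$$

**Fixed schedules.** Here the number $N_i$ of presentations of concept $i$ is deterministic. If $N_i\le m_3/4$, all its lifetimes are $O(T^{1/4})$, so its area is $O(T^{1/4}N_i)$.

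There are at most $4T/m_3$ other concepts. By (4), each has lifetimes $O(1)$ unless its chain reaches $m_2$. Its expected area is therefore at most $O(N_i)+uT$. Since $u\ge T^{-1/4}$ and $m_3\lesssim L^2$, the expected total area is

$$O(T^{5/4}+uT^2/m_3)=O(uT^2/m_3).\tag{5}$$

**An adaptive policy.** The policy runs trials one after another. A trial presents a fresh concept in consecutive steps. It is abandoned if $Y$ reaches $-1$, or if $Y$ falls below $m_2$ after reaching $m_2$. It succeeds, and ends, when $Y$ reaches $m_3$. Since $n=T$, fresh concepts never run out.

Let $u_0$ be the probability of reaching $m_2$ before $-1$. From $-1$, the walk returns to $0$ with probability at most $1/3$, so $u\le u_0+u/3$. From $m_2$, it never falls below $m_2$ with probability at least $1/2$. A trial therefore succeeds with probability at least $u_0/2\ge u/3$.

We bound the mean duration $\bar d$ of a trial in three stages.

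- On $[0,m_1)$ the drift is at most $-1/3$. Leaving this interval takes at most $3$ steps on average.
- The process $(Y_j-1/\epsilon)^2-j$ is a submartingale. So from $m_1$, reaching $-1$ or $m_2$ takes $O(\epsilon^{-2})$ steps on average.
- From $m_2$ the drift is at least $1/3$. The rest of the trial takes at most $3m_3$ steps on average.

Hence $\bar d\lesssim1+2^{-m_1}\epsilon^{-2}+um_3\lesssim1+um_3$.

Consider an infinite sequence of independent trials, and stop after the first one that ends later than $T/2$. By Wald's identity, the expected number of trials is at least $T/(2\bar d)$. By Wald's identity again, at least $uT/(6\bar d)-1$ successful trials end by time $T/2$ in expectation. The term $-1$ is negligible because $u/\bar d\gtrsim T^{-1/4}$.

Each such trial leaves a half-life of at least $T/2$ and earns area $\Omega(T)$. The expected total area is thus $\Omega(uT^2/(1+um_3))$. Dividing by (5) gives a gap of
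$$\Omega\Big(\frac{m_3}{1+um_3}\Big)=\Omega(\min\{m_3,2^{m_1}\}).\qquad∎$$

## D Proof of Theorem 2

### D.1 Reduction to one concept

For each concept, define
$$\Psi(t)=\max_{P\text{ in the menu}}v(P)\min\{1,t/\kappa(P)\}.$$
For a fixed policy, let $C=\mathbb EN$ and let $R$ be the concept's expected area.

**Lemma 7.** *For every concept and every policy, $R\lesssim\Gamma(a,b)\Psi(C)$.*

**Lemma 8.** *If $n\ge2$ and $C_1,\dots,C_n\ge0$ sum to at most $T$, then Algorithm 1 has expected total area at least $\frac18\sum_i\Psi_i(C_i)$.*

Applied to $\pi^*$, these lemmas give the guarantee in Theorem 2. When $n=1$ there is only one policy. The running time is polynomial because the menus have polynomial size and the costs are integers bounded by $T$.

*Proof of Lemma 8.* Let $P_i$ attain $\Psi_i(C_i)$. The fractions $\min\{1,C_i/\kappa(P_i)\}$ form a fractional knapsack solution of cost at most $T$ and value $\sum_i\Psi_i(C_i)$. We round it greedily, as usual [16]. Take the $P_i$ in decreasing order of value per cost, until their cost reaches $T/4$ or none remain. They have cost at most $T/2$ and at least a quarter of the fractional value. Step 1 does at least as well, and Step 2 loses at most half.

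It remains to check that each selected plan $(k;d_1,\dots,d_m)$ is obeyed. Imagine running Step 4 until all plans finish. At most $T/2$ steps are not filler steps. Every filler step before this plan's last presentation falls within one of its required waiting periods. So the last presentation occurs by time $T/2+d_1+\dots+d_{m-1}\le T-d_m$. ∎

The rest of this appendix proves Lemma 7. We assume $C>0$.

### D.2 Two basic tools

First, $\Psi(N)\le(1+N/C)\Psi(C)$. So for any function $B$ with $B(0)=0$,

$$\text{area}\le B(N)\ \text{ and }\ B(m)\le G\,\Psi(m)\ \text{ for all }m\in[T]\quad\Longrightarrow\quad R\le2G\,\Psi(C).\tag{6}$$

Second, let $\Lambda\ge1/2$ and $m\in\{1,2,\dots,\infty\}$. A *$(\Lambda,m)$-hold* consists of $\min\{m,\lfloor T/(8d)\rfloor\}$ gaps, each equal to $d=\lceil\min\{\Lambda,T\}/16\rceil$. These gaps sum to at most $T/8$. If the lifetime is at least $\Lambda/e^2$ throughout, then by (3) each gap earns $\Omega(\min\{\Lambda,T\})$. The whole hold then earns $\Omega(\min\{T,m\Lambda\})$.

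If $H>T$, a single presentation with an $(H,1)$-hold gives $\Psi(C)\gtrsim T\min\{1,C\}\ge R$. **From now on we assume $H\le T$.**

Suppose $\alpha\ge0$, and let $\beta_+=\max\{\beta,0\}$. Then $\lambda_j\ge H/e$ for $j\le1/\beta_+$, whatever the answers. A single presentation with an $(H,\lfloor1+1/\beta_+\rfloor)$-hold gives

$$\Psi(t)\gtrsim\min\{Ht,\ T,\ H(1+1/\beta_+)\}.\tag{7}$$

### D.3 The case $a,b\ge0$

Let $\eta=\max\{\alpha,-\beta\}$. Lifetimes never decrease, and the area is at most $B(N)$ for $B(m)=\min\{T,mHe^{\eta(m-1)}\}$. By (6), it suffices to show $\Psi(m)\gtrsim B(m)$. This follows from (7) if $m>T/40$ or $\eta(m-1)\le1$. Assume neither holds.

**Suppose $a\ge b$.** Use a burst of $4(m-1)+1$ presentations. Each answer after the first is correct with conditional probability at least $1/4$. If a binomial distribution has an integer mean, that mean is a median [9]. So at least $m-1$ answers are correct with probability at least $1/2$. Append an $(He^{\eta(m-1)},m)$-hold. The plan is feasible, costs at most $5m$, and has value $\Omega(B(m))$.

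**Suppose $b>a$.** Now $\lambda_j\le r_j=He^{\eta j}$. Also $\gamma=\min\{1,\eta\}\ge1/m$. Let $J$ be the first index with $J=m-1$ or $r_J>\gamma T/40$, and use the second beginning in the menu. If $J\ge1$, its gaps sum to at most
$$J+r_{J-1}\gamma\sum_{l\ge1}le^{-\gamma(l-1)}\le J+3r_{J-1}/\gamma\le T/10.$$

The expected number of correct answers at presentations $1,\dots,J$ is at most $\sum_{l\ge1}e^{-\gamma l}=1/(e^\gamma-1)$. If $\eta\ge1$, there are none with probability at least $0.4$. If $\eta<1$, there are at most $2/\eta$ with probability at least $1/2$. On these events, $\lambda_J\ge r_Je^{-\eta s_J}\ge r_J/e^2$.

Append an $(r_J,m)$-hold. The plan is feasible, costs at most $2m$, and has value $\Omega(\min\{T,mr_J\})$. This is $\Omega(B(m))$, since either $J=m-1$ or $mr_J\ge T/40$.

### D.4 The case $a\le0$

Let $m\in[T]$ satisfy $\beta(m-1)\le1$, so that $r_j\ge H/e$ for $j<m$. Use the third beginning in the menu, with the largest $J\le m-1$ for which its gaps sum to at most $T/8$. End with one gap $\lceil T/8\rceil$.

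With probability at least $1-T\cdot T^{-2}$, all answers are wrong. The area is then $\Omega(\min\{T,\sum_{j\le J}r_j\})$. If $J<m-1$, maximality gives $\sum_{j\le J}r_j\gtrsim T/L$. Therefore

$$\Psi(t)\gtrsim L^{-1}\min\Big\{T,\sum_{j<m}r_j\Big\}\min\{1,t/m\}.\tag{8}$$

If $b\ge0$, every $m$ is allowed and $\lambda_j\le r_j$. So (6) gives $R\lesssim L\Psi(C)$.

If $b<0$, then $\lambda_j\le He^{-\beta f_j}$. By (3) and Lemma 6, $R\le\min\{HC,T,H(1+1/\beta)\}$. Taking $m=\min\{\lceil C\rceil,\lfloor1+1/\beta\rfloor\}$ in (8) again gives $R\lesssim L\Psi(C)$.

### D.5 The case $a>0>b$

The area is at most
$$\min\Big\{T,\ H\sum_{j<N}e^{\alpha j}\Big\}\le(1+1/\alpha)\min\{T,He^{\alpha(N-1)}\}.$$
The massed chain never fails with probability
$$\exp\Big(-H^{-1}\sum_{j\ge0}e^{-\alpha j}\Big)\ge e^{-2(1+1/\alpha)}.$$
On this event, the plan $(m;\lceil T/8\rceil)$ earns $\Omega(\min\{T,He^{\alpha(m-1)}\})$. If $m>T/4$, we use a burst of length $\lfloor T/4\rfloor$ instead, which itself earns $\Omega(T)$. By (6),
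$$R\lesssim e^{3/\alpha}\Psi(C)\le e^{5/a}\Psi(C).$$

This proves Lemma 7 when $\alpha\ge1$. It remains to show, for $\alpha\le1$, that

$$R\lesssim LM\,\Psi(C),\qquad M=\min\{L,1/\alpha\}.\tag{9}$$

Let $k=\lceil80L/\alpha\rceil$. Call the concept *fast* if $k+1\le T/4$, and *slow* otherwise. A slow concept has $\alpha\lesssim L/T$, and hence $M=L$. For a fast concept, the plan $(k+1;\lceil T/8\rceil)$ gives

$$\Psi(C)\gtrsim pT\min\{1,\alpha C/L\},\qquad p=\Pr[X_k\ge2L].\tag{10}$$

#### D.5.1 The outcome of a burst is settled early

We say the chain is at $(s,f)$ after $s$ successes and $f$ failures. The next bound does not depend on $f$ or $\beta$.

**Lemma 9.** *The probability that the chain visits $(s,f)$ and fails there is at most $w_s=e^{-\alpha s}/H$.*

*Proof.* Let $V(s,f)$ be the probability of visiting $(s,f)$. The success probability there is $e^{-z_{s,f}}$, where $z_{s,f}=e^{\beta f}w_s$. We show by induction on $s+f$ that
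$$V(s,f)\le\frac{w_s}{1-e^{-z_{s,f}}}.$$
This holds at $(0,0)$ because $1-e^{-w_0}\le w_0$. Any other state is entered by a failure at $(s,f-1)$ or by a success at $(s-1,f)$. Therefore
$$V(s,f)\le w_s+\frac{w_{s-1}}{e^{z_{s-1,f}}-1}\le w_s+\frac{w_s}{e^{z_{s,f}}-1}=\frac{w_s}{1-e^{-z_{s,f}}}.$$
The second inequality holds because $z/(e^z-1)$ is decreasing and $z_{s-1,f}\ge z_{s,f}$. A missing predecessor contributes zero, which only helps. ∎

**Lemma 10.** *Suppose the concept is fast and $\beta\ge\alpha/6$. Outside an event of probability at most $T^{-3}$ that depends only on the $U_j$, either $S_\infty\le k$ or $X_k\ge2L$.*

*Proof.* Let $s^*=\lceil7L/\alpha\rceil$ and $f^*=\lceil10L/\beta\rceil$. Then $s^*+f^*\le k<T$ and $\beta\ge1/T$. We exclude two events.

The first is a success at some $(s,f)$ with $s<s^*$ and $f\ge f^*$. Since $H\le T$, such a state has
$$z_{s,f}\ge T^2e^{\beta(f-f^*)}\ge T^2+f-f^*.$$
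So this event has probability at most $2Te^{-T^2}$.

The second is a failure at some $(s,f)$ with $s^*\le s\le k$ and $f<f^*$. By Lemma 9, it has probability at most $T^2\cdot2T^{-7}$.

Suppose neither event occurs and the chain attains $s^*$ successes. It then does so with $f<f^*$ failures, and it has no further failure up to step $k$. Since $f<10L/\beta\le60L/\alpha$,
$$X_k=\alpha k-\alpha f-\beta f\ge80L-60L-10L\ge2L.\qquad∎$$

Let $\omega(x)=1/q(x)-1$ be the odds of failure at $x$, and let $\rho(x)=\beta\omega(x)/\alpha$. The drift of the chain at $x$ is $\alpha q(x)(1-\rho(x))$. Call a level $y\ge0$ *safe* if $He^y\ge1/\alpha$ or $\rho(y)\le1/2$.

**Lemma 11.** *Started at or above a safe level, the chain has infinitely many successes with probability at least $1/8$.*

*Proof.* If $He^y\ge1/\alpha$, the chain never fails with probability at least $\exp(-\alpha/(1-e^{-\alpha}))\ge e^{-2}>1/8$.

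If $\rho(y)\le1/2$, let $Z$ be the random walk from $0$ that steps by $+\alpha$ when $U_j\le q(y)$ and by $-\beta$ otherwise. Since $q(y)\ge1/4$, its drift is at least $\alpha/8$. Let $p_j=\Pr[Z_1,\dots,Z_j>0]$. Reversing the increments shows that $p_j$ is also the probability of a strict record at step $j$. Each record raises the maximum by at most $\alpha$, so
$$\alpha\sum_{j\le m}p_j\ge\mathbb EZ_m\ge\alpha m/8.$$
The $p_j$ decrease, so $Z$ stays positive forever with probability at least $1/8$. On this event the chain never falls below $y$. ∎

**The subcase $\beta<\alpha/6$.** The presentations with $j\le1/\alpha$ have lifetime at most $eH$. Their expected area is at most $\min\{eHC,T,eH(1+1/\alpha)\}$, which is $O(\Psi(C))$ by (7). By Markov's inequality, the remaining expected area is at most $T\min\{1,\alpha C\}$.

For a slow concept, (7) gives
$$\Psi(C)\gtrsim\min\{C,T,1/\alpha\}\gtrsim(T/L)\min\{1,\alpha C\}.$$
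For a fast concept, the chain dominates the chain with $\beta$ replaced by $\alpha/6$. Level $0$ is safe for that chain, because $\omega(0)\le3$. Lemmas 10 and 11 give $p\ge1/8-T^{-3}$, and (10) yields the same bound on $\Psi(C)$. Thus $R\lesssim L\Psi(C)$.

**From now on we assume $\beta\ge\alpha/6$.**

#### D.5.2 Abandoning a concept saves little

**Lemma 12.** *There is a level $y\ge1$ with $e^y\lesssim M$ and the following property. Let $\xi=\min\{j:X_j\ge y\}$ and $u=\Pr[\xi<\infty]$. Either $u\le T^{-3}$, or $y$ is safe and*

$$\Pr[\xi<N]\lesssim u\min\{1,\alpha MC\},\qquad H(1+1/\beta)\gtrsim\frac1{\alpha L}.\tag{11}$$

*Proof.* The bound $\Pr[\xi<N]\le u$ is trivial. Also $\xi\ge1/\alpha$, since $y\ge1$. We distinguish four cases.

**Case 1: $H\ge1/(30\alpha L)$.** Take the safe level $y=\max\{1,\ln(1/(\alpha H))\}$. Then $e^y\lesssim M$, and the second bound in (11) holds.

Let $m=\lfloor1/(\alpha M)\rfloor$, so that $1\le m\le\xi$ and $m/H\le30$. Let $\mathcal E$ be the event that the chain reaches $y$ when its first $m$ steps are forced to be successes. This event contains $\{\xi<\infty\}$ and is independent of $\mathcal F_m$. Moreover,
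$$u\ge q(0)^m\Pr[\mathcal E]\ge e^{-30}\Pr[\mathcal E].$$
Hence $\Pr[\xi<N]\le\Pr[N>m]\Pr[\mathcal E]\lesssim uC/m\lesssim u\alpha MC$.

In the other cases, $\delta=\sqrt{30\alpha LH}$ is less than $1$, and so $M=L$. With $w=e^{-x}/H$, we have
$$-\frac{d}{dx}\ln\rho(x)=\frac w{1-e^{-w}}\in[1,5]\qquad(x\ge-1).\tag{12}$$
For a step $\Delta$ from $x$ and any real $\mu$,
$$\mathbb Ee^{\mu\Delta}-1=q(x)\big[(e^{\mu\alpha}-1)-\omega(x)(1-e^{-\mu\beta})\big].\tag{13}$$
We use the following inequalities for $t\ge0$:
$$t\le e^t-1\le te^t,\qquad te^{-t}\le1-e^{-t}\le\frac t{1+t/2}.$$
In Cases 2 and 3 we take $\mu=\delta/(10\alpha H)$, so that $\mu\delta=3L$.

**Case 2: $\ln\rho(0)\ge6\delta$.** Take $y=1$. By (12), $\rho(\delta)\ge e^\delta$, so $\beta_*=e^\delta\alpha/\omega(\delta)$ is at most $\beta$. Since $\omega(\delta)\ge1/(eH)$, we have $\beta_*\le e^2\alpha H$. Together with $\alpha\le2\alpha H$, this gives $\mu(\alpha+\beta_*)\le\delta$. For $x\le\delta$,
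$$e^{\mu\alpha}-1\le\mu\alpha e^{\delta-\mu\beta_*}=\omega(\delta)\,\mu\beta_*e^{-\mu\beta_*}\le\omega(x)(1-e^{-\mu\beta}).$$
By (13), $e^{\mu X}$ is a supermartingale until $X$ reaches $\delta$. Hence $u\le e^{-\mu\delta}=T^{-3}$.

In Cases 3 and 4, $\rho(0)\le e^6$. We take $y=7$, which is safe by (12). Since $\omega(0)\ge1/H$, we have $\beta\le\rho(0)\alpha H$, which gives the second bound in (11).

**Case 3: $\ln\rho(0)\le-6\delta$.** Here $\beta\le\alpha H$, so $\mu(\alpha+\beta)\le\delta$. For $x\ge-\delta$ we have $\rho(x)\le e^{-\delta}$, and therefore
$$\omega(x)(e^{\mu\beta}-1)\le\mu\alpha e^{\mu\beta-\delta}\le\mu\alpha e^{-\mu\alpha}\le1-e^{-\mu\alpha}.$$
So $e^{-\mu X}$ is a supermartingale until $X$ falls below $-\delta$, and this happens with probability at most $T^{-3}$. Otherwise the success probability stays bounded below, and a long run of successes almost surely takes the chain to $y$. Thus $u\ge1/2$, and
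$$\Pr[\xi<N]\le\Pr[N>1/\alpha]\le\alpha C\le2u\alpha C.$$

**Case 4: $|\ln\rho(0)|<6\delta$.** Now $\beta\asymp\alpha H$. Let $W=\delta/L$. Then $2W\le\delta$ and $\alpha\le2\alpha H\le W$. For $|x|\le2W$, (12) gives $|\ln\rho(x)|\le11\delta$. A step from such a point satisfies
$$|\mathbb E\Delta|\lesssim\alpha\delta=\alpha LW,\qquad\mathbb E\Delta^2=q(x)\alpha(\alpha+\rho(x)\beta)\lesssim\alpha^2H\le\alpha LW^2.$$

We first bound the chance that the chain climbs to $W$ while the teacher is still reviewing. Let $\zeta=\min\{j:X_j\ge W\}$ and $\psi(x)=\max\{x,0\}^2$. We have $\psi(x+t)\le\psi(x)+\psi'(x)t+t^2$. So a step from $x\in[-W,W)$ increases $\psi$ by $O(\alpha LW^2)$ in expectation. A step from $x<-W$ leaves $\psi$ equal to zero. Summing up to the bounded stopping time $\min\{\zeta,N\}$ gives
$$W^2\Pr[\zeta<N]\le\mathbb E\psi(X_{\min\{\zeta,N\}})\lesssim\alpha LW^2C.$$

Let $u(x)$ be the probability of reaching $y$ from $x$. This function is nondecreasing. Since $\zeta\le\xi$ and $X_\zeta\le2W$, the strong Markov property gives

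$$\Pr[\xi<N]\le\Pr[\zeta<N]\,u(2W)\lesssim\alpha LC\,u(2W).\tag{14}$$

Next we show that an uninterrupted burst climbs to $2W$ with constant probability. Let $\nu=2(e^{11\delta}-1)/\beta$. Then $\nu W\asymp\delta^2/(\alpha HL)\asymp1$. For $-W<x<2W$,
$$\omega(x)(1-e^{-\nu\beta})\le\frac{\rho(x)\nu\alpha}{1+\nu\beta/2}\le\nu\alpha\le e^{\nu\alpha}-1.$$
So $e^{\nu X}$ is a bounded submartingale until $X$ leaves this interval, which happens almost surely. If $P_\uparrow$ is the probability of leaving upward, optional stopping gives
$$1\le P_\uparrow e^{3\nu W}+e^{-\nu W}.$$
Hence $P_\uparrow\gtrsim1$, and $u\ge P_\uparrow u(2W)\gtrsim u(2W)$. Together with (14), this proves (11). ∎

#### D.5.3 Proof of (9)

Take $y,\xi,u$ from Lemma 12. For large $T$ we have $y\le2L$. Let $K=k$ for a fast concept and $K=T$ for a slow one. In both cases $\alpha K\lesssim L$. We split the area at the stopping time
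$$\xi'=\min\{j:X_j\ge y\text{ or }S_j>K\}.$$

**Before $\xi'$.** By (4), $\lambda_j\le H\min\{e^y,e^{\alpha K-\beta f_j}\}$. Also,
$$\sum_{f\ge0}\min\{e^y,e^{\alpha K-\beta f}\}\le e^y(1+\alpha K/\beta)+1+1/\beta\lesssim LM(1+1/\beta).$$
By (3) and Lemma 6, this part has expected area $O(LM\min\{HC,T,H(1+1/\beta)\})$. By (7), that is $O(LM\Psi(C))$.

**From $\xi'$ on.** The expected area is at most $T\Pr[\xi'<N]$. For a slow concept, $\{\xi'<N\}=\{\xi<N\}$. For a fast concept, $\xi'=\xi$ outside the exceptional event of Lemma 10.

An event of probability at most $T^{-3}$ that depends only on the $U_j$ is independent of $\{N\ge1\}$. It therefore contributes at most $T^{-2}\min\{1,C\}\lesssim\Psi(C)$. This disposes of the exceptional event and of the alternative $u\le T^{-3}$ in Lemma 12. It remains to bound $T\Pr[\xi<N]$ when $y$ is safe and (11) holds.

For a fast concept, Lemmas 10 and 11 give $u/8\le\Pr[S_\infty=\infty]\le p+T^{-3}$. Using $\alpha M\le1$, (7) and (10), we obtain
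$$T\Pr[\xi<N]\lesssim T(p+T^{-3})\min\{1,\alpha MC\}\lesssim LM\Psi(C).$$

For a slow concept, $\alpha\lesssim L/T$. The two bounds in (11) give $T\Pr[\xi<N]\lesssim\min\{T,L^2C\}$ and $T\lesssim L/\alpha\lesssim L^2H(1+1/\beta)$. By (7),
$$T\Pr[\xi<N]\lesssim L^2\Psi(C)=LM\Psi(C).$$

This proves (9), Lemma 7 and Theorem 2. ∎

## E Proofs of Theorems 4 and 5

### E.1 Proof of Theorem 4

Take $T$ concepts with parameters $(0,0,1)$ and $T$ concepts with parameters $(\log_2T,\log_2T,-\log_2T)$. The first kind always has half-life $2$. The second kind has half-life $1$ after one presentation and $T$ after two.

A fresh concept of the first kind is always available, and its marginal gain is strictly larger than that of a fresh concept of the second kind. So the greedy teacher never presents the second kind. By (3), its total area is at most $2T/\ln2$.

Presenting concepts of the second kind twice each, one after another, earns area $\Omega(T^2)$. By Theorem 2, so does Algorithm 1. ∎

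### E.2 Proof of Theorem 5

Let $m$ be the largest power of two that is at most $\sqrt T$. Recall that the first answer is always wrong. Set
$$h=\begin{cases}1&\text{if }n_-\ge2\text{ or }n_+<\log_2m,\\ m&\text{if }n_-\le1\text{ and }\log_2m\le n_+<m,\\ T&\text{if }n_-\le1\text{ and }n_+\ge m.\end{cases}$$

Under a fixed schedule, each concept's half-life exceeds $1$ at some time with probability at most $1/m$. A concept with $N_i\le m$ presentations never reaches half-life $T$, so its expected area is $O(N_i)$. There are at most $T/m$ other concepts, each with expected area $O(N_i+T/m)$. The total is $O(T+T^2/m^2)=O(T)$.

An adaptive teacher presents a fresh concept in consecutive steps until $n_-=2$ or $n_+=m$, and then moves on. Each such trial has mean duration at most $4$ and reaches half-life $T$ with probability at least $1/(2m)$. By Wald's identity, as in Appendix C, $\Omega(T/m)$ trials succeed by time $T/2$ in expectation. The expected total area is $\Omega(T^2/m)=\Omega(T^{3/2})$. ∎
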